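# Critical Drift Speed and Minimax Regret in Adaptive Control of Single and Multiple Time Series

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the control of $M$ time series that follow an autoregression of order $p$. An adversary chooses bounded disturbances and moves the unknown coefficients by at most $\varepsilon$ per round, without confining them to a bounded set. We prove that the largest speed that feedback can withstand is $1/(p\sqrt M)$, up to universal constants. Below it, Bayesian regression with designed probing signals keeps the outputs bounded. Above it, every controller has infinite worst-case per round regret against the oracle that knows the coefficients. For a single series at low speed, the minimax per round regret is of order $(\varepsilon p)^{2/3}$, again with universal constants. No open-loop stability or persistent excitation is assumed.**

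## I. Introduction

Consider the plant of the self-tuning regulator [1], [2],

$$y_t=\Theta_tx_t+u_t+w_t,\qquad x_t=(y_{t-1},\dots,y_{t-p})\in\mathbb R^d,\quad d=Mp. \tag{1}$$

The output $y_t$, input $u_t$ and disturbance $w_t$ lie in $\mathbb R^M$, and $y_t=0$ for $t\le0$. Given $B\ge0$ and $\varepsilon>0$, a *plant* is any sequence $(\Theta_t,w_t)$ with

$$\|\Theta_1\|_F\le B,\qquad \|\Theta_{t+1}-\Theta_t\|_F\le\varepsilon,\qquad \|w_t\|\le1 . \tag{2}$$

A *controller* chooses $u_t$ as a deterministic Borel function of past outputs, knowing $M,p,B,\varepsilon$. An oracle that knows $\Theta_t$ can make $y_t=w_t$. The minimax per round **regret** against it is

$$\mathcal R=\inf_{\text{controllers}}\ \sup_{\text{plants}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\left(\|y_t\|^2-\|w_t\|^2\right).$$

Put $\beta=\varepsilon p\sqrt M$, and let $C$ denote universal constants. We prove that for all $M$, $p$ and $B$,

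$$\mathcal R<\infty\ \text{ if }\ \beta\le10^{-9},\qquad \mathcal R=\infty\ \text{ if }\ \beta\ge13 . \tag{3}$$

For $M=1$ and $\beta\le10^{-9}$ we also prove

$$10^{-6}\beta^{2/3}\le\mathcal R\le C\beta^{2/3}. \tag{4}$$

The question comes from Jin and Spanos [3]. They motivate their Bayesian forecaster BRIEF by adversarially varying parameters and propose using it for adaptive control. Their analysis, however, compares with a fixed expert and assumes bounded regressors. In (1) the regressors are produced by the forecaster's own errors, so their boundedness has to be proved.

Stability under sufficiently slow variation is classical [4], [5]. Recent results allow adversarial disturbances with a known convex parameter set [6], or treat a parameter set of small diameter [7]. These are sufficient conditions, with constants that depend on the set. Meyn and Caines [8] obtained a stability threshold for a scalar first-order model with a Gaussian parameter, and [9] studies further randomly varying systems. Exact limits of feedback are also known for certain scalar time-invariant problems [10], [11].

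In forecasting with bounded data, the exponent $2/3$ appears in Moroshko and Crammer [12], and the dimension dependence of dynamic regret is studied in [13]. To our knowledge, neither the critical speed as a function of the order nor the closed-loop rate (4) has been determined before.

The difficulty lies in the lags. One large error stays in the regressor for $p$ rounds, so a bound on the average predictive variance does not suffice. Conversely, the adversary affects only $M$ of the $d$ regressor entries per round. Section II constructs the controller and bounds its regret. Section III proves the lower bounds, and Section IV concludes.

## II. Methodology

We first describe the forecaster (Section II-A) and the probing signal (Section II-B), and then prove the upper bounds (Section II-C). The *energy* of a finite sequence is its sum of squares, written $\|\cdot\|^2$.

### A. Bayesian Regression with Drifting Experts

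The quantity to forecast is $z_t=y_t-u_t=\Theta_tx_t+w_t$. A *filter* is specified by a discount $a\ge1$, a noise level $R>0$, and a set $\mathcal T$ of rounds from which it learns. With $\chi_t=1\{t\in\mathcal T\}$, $\hat\Theta_1=0$ and $P_1=I$, it computes

$$
\begin{aligned}
e_t&=z_t-\hat\Theta_tx_t, & \hat\Theta_{t+1}&=\hat\Theta_t+\chi_te_tx_t^\top P_t/S_t,\\
S_t&=x_t^\top P_tx_t+R, & P_{t+1}&=a^2\left(P_t-\chi_tP_tx_tx_t^\top P_t/S_t\right)+I .
\end{aligned} \tag{5}
$$

This is the posterior update of BRIEF followed by Kalman-type inflation of the covariance. The next identity is standard [14].

**Lemma 1 (Energy balance):** Let $r_t=\|e_t\|^2/S_t$ and $V_t=\operatorname{tr}[(\Theta_t-\hat\Theta_t)P_t^{-1}(\Theta_t-\hat\Theta_t)^\top]$. Then

$$V_t^+:=V_t+\chi_t\left(\|w_t\|^2/R-r_t\right)\ge0,\qquad V_{t+1}\le a^{-2}V_t^++\varepsilon^2 .$$

*Proof:* Write $P_{t+1}=a^2P_t^++I$. Completing the square shows that $V_t^+$ is the quadratic form of $\Theta_t-\hat\Theta_{t+1}$ in $(P_t^+)^{-1}$. Apply

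$$(f+g)^\top(A+I)^{-1}(f+g)\le f^\top A^{-1}f+\|g\|^2$$

to each row, with $A=a^2P_t^+$. ∎

The covariances have a Gaussian interpretation, which we use only as a tool. Regard the outputs as fixed numbers. Take independent standard Gaussians $\zeta_t\in\mathbb R^d$ and $\nu_t\in\mathbb R$, and set

$$\vartheta_0=0,\qquad\vartheta_t=a\vartheta_{t-1}+\zeta_t,\qquad o_t=\vartheta_t^\top x_t+\sqrt R\,\nu_t .$$

Then $P_t$ and $S_t$ are the conditional covariance of $\vartheta_t$ and the conditional variance of $o_t$, given $\{o_s:s\in\mathcal T,\ s<t\}$.

A *shadow filter* has the same $a$ and $R$, its own learning set $\bar{\mathcal T}$, and twice as many lags: $\bar x_t=(y_{t-1},\dots,y_{t-2p})$. Its quantities carry bars. A large predictive variance persists in the shadow filter for $p$ rounds.

**Lemma 2 (Shift inequality):** Let $0\le j\le p$. Suppose $s-j\in\mathcal T$ whenever $s\in\bar{\mathcal T}$ and $j<s<t+j$. Then $\bar S_{t+j}\ge S_t$.

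*Proof:* Let $J$ be the coordinates of lags $j+1,\dots,j+p$. Reveal all coordinates of $\bar\vartheta$ outside $J$ at all times, and all random variables up to time $j$. This can only reduce $\bar S_{t+j}$.

The $J$-part of $\bar x_{s+j}$ is $x_s$. Hence, up to revealed terms,

$$\bar o_{s+j}=\left(\bar\vartheta^J_{s+j}-a^s\bar\vartheta^J_j\right)^\top x_s+\sqrt R\,\nu_{s+j}.$$

This process is independent of what was revealed and has the law of $(o_s)$. By hypothesis, its observed indices $s<t$ all belong to $\mathcal T$. ∎

### B. Design of the Probing Signal

Let $\vartheta=(\vartheta^{(1)},\dots,\vartheta^{(2p)})$ be a centered Gaussian vector with blocks in $\mathbb R^M$ and covariance $P$. For a finitely supported sequence $y$, put $(\vartheta*y)_t=\sum_j\langle\vartheta^{(j)},y_{t-j}\rangle$. In this subsection hats on $\vartheta,y,v,g$ denote Fourier series, and $\int$ is the average over frequencies. Define

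$$[y]_P=\int\left(\mathbb E|\hat\vartheta^\top\hat y|^2\right)^{1/2},\qquad \Xi(P)=\max_y\,[y]_P , \tag{6}$$

where the maximum is over real sequences of unit energy supported on $2p$ consecutive times.

The map $y\mapsto[y]_P$ is a shift-invariant seminorm. A maximizer therefore stays nearly optimal under every perturbation of small energy, which makes it a useful probe against an adversary.

For a square-summable sequence $g$ of real random variables, let $|g|_\infty$ be the essential supremum of $(\mathbb E|\hat g|^2)^{1/2}$ over frequencies. Parseval and Cauchy–Schwarz give

$$\Big|\sum_t\mathbb E\,g_t(\vartheta*y)_t\Big|\le|g|_\infty[y]_P . \tag{7}$$

**Lemma 3 (Properties of $\Xi$):** The function $\Xi$ is monotone and subadditive, and $\Xi(cP)=\sqrt c\,\Xi(P)$. Moreover, $\Xi(I)^2\le2p$ and $\operatorname{tr}P\le M\,\Xi(P)^2$.

*Proof:* The quantity $\mathbb E|\hat\vartheta^\top\hat y|^2$ is linear and monotone in $P$, and equals $2p\|\hat y\|^2$ at $P=I$. This gives all but the last claim.

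Fix a series $i$ and let $f=\mathbb E|\hat\vartheta_i|^2$. This is an even nonnegative trigonometric polynomial of degree less than $2p$. By the Fejér–Riesz theorem, $f=|\hat y|^2$ for a real scalar sequence $y$ of length $2p$. Placing $y$ in series $i$ gives $[y]_P=\int f=\|y\|^2$, so $\int f\le\Xi(P)^2$. Sum over $i$. ∎

**Lemma 4 (Pointwise variance bound):** Let $a^{2p}\le2$. Suppose $\mathcal T$ contains all positive times in $[t-p,t-1]$, and in $[s-p,s]$ for each $s\in\bar{\mathcal T}$ with $s<t$. Then

$$S_t\le\left(4\,\Xi(\bar P_t)^2/p+4p\right)\|\bar x_t\|^2+2R .$$

*Proof:* Set $y_s=0$ for $s\ge t$, and add $t,\dots,t+p-1$ to $\bar{\mathcal T}$. Neither $S_t$ nor $\bar P_t$ changes. Lemma 2 gives $p\sqrt{S_t}\le\sum_{j=0}^{p-1}\bar S_{t+j}^{1/2}$.

Center all variables at their conditional means given the shadow observations before $t$. Let $\vartheta$ be the centered $\bar\vartheta_t$, and let $y^\circ$ be $y$ restricted to $[t-2p,t-1]$. Then

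$$\bar o_{t+j}=a^j(\vartheta*y^\circ)_{t+j}+\nu_j',\qquad\operatorname{Var}\nu_j'\le2p\|\bar x_t\|^2+R .$$

Let $\iota_j$ be the orthonormal innovations of these observations, so that $\bar S_{t+j}^{1/2}=\mathbb E\,\iota_j\bar o_{t+j}$. The sequence $g_{t+j}=a^j\iota_j$ has $|g|_\infty^2\le2p$. By (7),

$$p\sqrt{S_t}\le\sqrt{2p}\;\Xi(\bar P_t)\|\bar x_t\|+p\sqrt{2p\|\bar x_t\|^2+R}.$$

Divide by $p$ and square. ∎

Divide time into *blocks* of $n=10p$ rounds and *periods* of $N$ blocks. The first block of each period is a *probing block*.

---

**Algorithm 1:** Bayesian regression with probing

**Init:** Choose $N$ and $R$, and define $a$ by $a^{2nN}=1+1/(400M)$. The shadow filter learns from the last $8p$ rounds of each probing block.

**for** each block $k$ **do**

- Run the *guard*: the filter (5) that learns from all probing blocks and from blocks $k-1$ and $k$.
- If the block is probing, number its rounds $0,\dots,n-1$. Let $v$ be a maximizer in (6) for the shadow covariance at its start, supported on $[4p,6p-1]$. Choose $\lambda\ge\sqrt{R/(Nd)}$. In other blocks let $v=0$.
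- In each round, form a forecast $\hat z_t$ as specified in Section II-C and apply $u_t=\lambda v_t-\hat z_t$.

---

The output is $y_t=\lambda v_t+(z_t-\hat z_t)$. A probing block is *spoiled* if $z-\hat z$ has energy above $\lambda^2/196$ on it.

**Lemma 5 (Gain from a probe):** Let $P$ be the shadow covariance at the start of an unspoiled probing block. Let $\vartheta$ be the centered shadow parameter at that time, and let $\vartheta^\dagger$ be its conditional mean after the block. Then $D=(\mathbb E\|\vartheta^\dagger\|^2)^{1/2}$ satisfies

$$\Xi(P)\le7D+30\sqrt{Npd}.$$

*Proof:* Restrict $y$ and $z-\hat z$ to the block, and write $\Xi=\Xi(P)$.

*Step 1: A test sequence.* Define $g^\circ$ by $\hat g^\circ=\hat\vartheta^\top\hat v/(\mathbb E|\hat\vartheta^\top\hat v|^2)^{1/2}$, with $0/0=0$. It is real by conjugate symmetry. Let $g_t=\psi_tg_t^\circ$, where

$$\psi_t=2\left(1-\tfrac{|t-6p|}{4p}\right)_+-\left(1-\tfrac{|t-6p|}{2p}\right)_+$$

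is the de la Vallée Poussin window. Each triangle transforms to a Fejér kernel of $L^1$ norm one. Hence $|g|_\infty\le3$, and also $\sum_t\mathbb Eg_t^2\le1$.

The window equals one on the support of $\vartheta*v$, so $\sum_t\mathbb E\,g_t(\vartheta*v)_t=\Xi$. Cutting the block into five pieces of length $2p$ gives $[z-\hat z]_P\le\sqrt5\,\Xi\lambda/14$. By (7),

$$\sum_t\mathbb E\,g_t(\vartheta*y)_t\ge\lambda\Xi\left(1-3\sqrt5/14\right)\ge\lambda\Xi/2 . \tag{8}$$

*Step 2: Bounding the same sum from above.* By Cauchy–Schwarz and Parseval, the contribution of $\vartheta^\dagger$ is at most

$$D\Big(\sum_j\mathbb E\big\|\sum_tg_ty_{t-j}\big\|^2\Big)^{1/2}\le3D\|y\| .$$

If $g_t\ne0$, then $t\in\bar{\mathcal T}$ and $\bar x_t$ lies inside the block. The centered observation, divided by $a^t$, is then $(\vartheta*y)_t$ plus a term of variance at most $n\|y\|^2+R$. Thus $((\vartheta-\vartheta^\dagger)*y)_t$ has at most that variance, and $\vartheta-\vartheta^\dagger$ contributes at most $n\|y\|+\sqrt{nR}$.

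Combine these bounds with (8), using $\|y\|\le15\lambda/14$ and $R\le Nd\lambda^2$. ∎

**Proposition 1 (Variance of the guard):** Suppose every run of at most $2000M$ consecutive probing blocks completed before round $t$ contains at most $M/4$ spoiled ones. Then, with $K=2\cdot10^8$, the guard satisfies

$$S_t\le K\max\left(Nd\,\|\bar x_t\|^2,\ R\right). \tag{9}$$

*Proof:* Let $H=10^5Npd$. Call a period *low* if $\Xi(\bar P)^2\le H$ at its start, and *high* otherwise. The first period is low.

*Step 1: One period.* Let $P,P'$ be the shadow covariances at the starts of two consecutive periods. Put $A=a^{2nN}$ and $\Xi=\Xi(P)$. Over the period, $\vartheta$ becomes $\sqrt A\,\vartheta+\zeta$, where $\zeta$ is independent of $\vartheta$ and $\mathbb E\|\zeta\|^2\le40Npd$. Lemma 3 gives $A\operatorname{tr}P\le\operatorname{tr}P+\Xi^2/400$. So in every period,

$$\operatorname{tr}P'\le\operatorname{tr}P+\Xi^2/400+40Npd . \tag{10}$$

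In a high period with an unspoiled probe, Lemma 5 gives $D\ge\Xi/10$. Estimating the new parameter by $\sqrt A\,\vartheta^\dagger$ yields

$$
\begin{aligned}
\operatorname{tr}P'&\le A(\operatorname{tr}P-D^2)+\mathbb E\|\zeta\|^2-2\sqrt A\,\mathbb E\langle\vartheta^\dagger,\zeta\rangle\\
&\le A(\operatorname{tr}P-D^2/2)+120Npd\ \le\ \operatorname{tr}P-H/1000 .
\end{aligned} \tag{11}
$$

*Step 2: Low periods recur.* Let $t_0\le t$ be the start of the latest low period. We have $\bar P_s\preceq a^{2(s-t_0)}(\bar P_{t_0}+(s-t_0)I)$. Throughout the $2000M$ periods starting at $t_0$, Lemma 3 therefore gives

$$\Xi(\bar P_s)\le e^{5/2}\left(\sqrt H+\sqrt{0.4H}\right)\le20\sqrt H .$$

Suppose all these periods end before $t$. After the first, the trace is at most $1.01MH$. The others are high. By (10) a spoiled one adds at most $2H$, and by (11) an unspoiled one removes at least $H/1000$. The final trace is at most

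$$1.01MH+MH/2-(2000M-1-M/4)H/1000<0,$$

which is impossible. Hence $\Xi(\bar P_t)^2\le400H$, and Lemma 4 gives (9). ∎

### C. Performance Bounds on Regret

A slow change of units removes the initial uncertainty.

**Lemma 6 (Removing $B$):** To prove bounded outputs or an asymptotic upper bound, we may assume $\|\Theta_1\|_F\le\varepsilon$, provided we first replace $\varepsilon$ by $4\varepsilon$.

*Proof:* Set $\mu_s=\varepsilon/(B+\varepsilon)$ for $s\le1$. Choose later values in $(0,2^{1/p}]$ with

$$|\mu_{s+1}-\mu_s|\le\frac{\varepsilon}{p(B+\varepsilon(s+p))},$$

so that $c_t=\mu_1\cdots\mu_t$ never exceeds one and eventually equals one. This is possible because the allowed steps have infinite sum. First raise $\mu$ to one. Then make a sufficiently long excursion above one, scaling its height so that the product returns exactly to one.

The sequences $c_ty_t$, $c_tu_t$, $c_tw_t$ satisfy (1), with the coefficient of lag $j$ multiplied by $m_{j,t}=\mu_t\cdots\mu_{t-j+1}$. We have

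$$m_{j,t}\le2,\qquad m_{j,1}\le\mu_1,\qquad|m_{j,t+1}-m_{j,t}|\le2\varepsilon/(B+\varepsilon t).$$

Since $\|\Theta_t\|_F\le B+\varepsilon t$, the new coefficients have initial norm at most $\varepsilon$ and speed at most $4\varepsilon$. We control this rescaled plant, whose outputs and disturbances eventually coincide with the true ones. ∎

In the next two proofs, $\varepsilon$ and $\beta$ denote the values after this replacement. Put $\eta^2=N\varepsilon^2+1/R$. Iterating Lemma 1 over windows of $nN$ rounds shows that the guard has

$$V_t\le\varepsilon^2+(400M+1)n\eta^2+2n/R\le405Mn\eta^2 .$$

Summing Lemma 1 over any $m$ consecutive blocks from which that guard learns gives

$$\sum r_t\le(405M+m)\,n\eta^2 . \tag{12}$$

**Theorem 1 (Single time series):** If $M=1$ and $\varepsilon p\le10^{-9}$, then $\mathcal R\le C(\varepsilon p)^{2/3}$.

*Proof:* Theorem 2 below gives $\mathcal R\le C$, so we may assume that $\beta$ is below a small universal constant. Run Algorithm 1 with

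$$N=\lfloor\beta^{-8/9}\rfloor,\qquad\lambda^2=p\beta^{-2/9},\qquad R=Np\lambda^2 .$$

Then $\eta^2\le2/R$. Let $E=32480Kp$.

*Step 1: The forecast.* Run a second filter, marked by primes, that learns from every round with discount one and $R'=p^2\beta^{-4/3}$. Put $\ell_t=1-R'/S_t'$. Its *shrunk forecast* is

$$(1-\ell_t)\hat\Theta_t'x_t+\ell_t\hat\Theta_tx_t,$$

clipped to lie within $\sqrt E$ of the guard's forecast $\hat\Theta_tx_t$.

Let $\hat z_t$ be the exponentially weighted average of the guard and shrunk forecasts, with learning rate $1/(8E)$. Restart their weights in each block at $\beta$ and $1-\beta$. The function $e^{-x^2/(8E)}$ is concave for $|x|\le2\sqrt E$. While both errors stay in this range, the cumulative square loss of $\hat z$ in a block exceeds that of a forecast of initial weight $\pi$ by at most $8E\log(1/\pi)$ [15, Sec. 3.3].

*Step 2: Stability.* We show by induction on $t$ that $z-\hat z$ has energy at most $\lambda^2/196$ in every block. Suppose this holds before $t$. Then no completed probe is spoiled, and the output energy so far is at most $2\lambda^2$ per block. Thus $\|\bar x_s\|^2\le4\lambda^2$, and (9) gives $S_s\le4KR$ for $s\le t$.

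By (12), the guard's errors in the current block, through round $t$, have energy at most $E$. In particular $|e_t|\le\sqrt E$. So clipping does not increase the error, and both errors are at most $2\sqrt E$. The energy of $z-\hat z$ is then at most $E(1+8\log(1/\beta))$, which is below $\lambda^2/196$ for small $\beta$.

*Step 3: Regret.* By convexity, the squared error of the shrunk forecast is at most

$$(1-\ell_t)e_t'^2+\ell_te_t^2=R'r_t'+\ell_te_t^2 .$$

Averaging costs at most $16\beta E$ per block. Probing blocks cost at most $2\lambda^2$ per period. Applying Lemma 1 to the second filter, with $R'\varepsilon^2=\beta^{2/3}$, we obtain

$$\sum_{t\le T}(y_t^2-w_t^2)\le C\beta^{2/3}T+\sum_{t\le T}\ell_te_t^2+O(1). \tag{13}$$

Now let bars refer to a shadow of the second filter that learns from every round. Lemma 2 gives $\ell_t\le p^{-1}\sum_{j=0}^{p-1}\bar\ell_{t+j}$. The guard's error energy is at most $E=Cp$ per block, so

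$$\sum_{t\le T}\ell_te_t^2\le C\sum_{t\le T}\bar\ell_t+O(1).$$

Let $\tau_t=\|\bar P_t\bar x_t\|^2/\bar S_t$. Taking traces in (5) gives $\sum_{t\le T}\tau_t\le2pT$. Also $\bar\ell_t\le\|\bar x_t\|\sqrt{\tau_t/R'}$. With $Q_T=T^{-1}\sum_{t\le T}y_t^2$, Cauchy–Schwarz gives

$$\sum_{t\le T}\bar\ell_t\le2pT\sqrt{Q_T/R'}=2T\beta^{2/3}\sqrt{Q_T}.$$

By (13), the per round regret is at most $C\beta^{2/3}(1+\sqrt{Q_T})+o(1)$. It is also at least $Q_T-1$. Hence $\limsup Q_T\le C$, and the bound follows. ∎

**Theorem 2 (Multiple time series):** If $\varepsilon p\sqrt M\le10^{-9}$, there is a controller that keeps the outputs bounded on every plant (2), and $\mathcal R\le Ce^{2M}$.

*Proof:* Enlarging $\varepsilon$ if necessary, assume $\beta=4\cdot10^{-9}$. Take $N=1$ and $R=\varepsilon^{-2}$, so that the guard learns from every round. Use its forecast as $\hat z_t$. At the start $t$ of block $k$, choose $\lambda_k^2=\max(R/d,\|\bar x_t\|^2)$.

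Let $\rho_k=3Kd\sum_{t\in\text{block }k}r_t$. By (12), any $m$ consecutive blocks satisfy

$$\sum\rho_k\le60K\beta^2(405M+m)\le2\cdot10^{-7}(405M+m). \tag{14}$$

Let $E_t$ be the error energy in block $k$ before round $t$. Then $\|\bar x_t\|^2\le3(\lambda_k^2+E_t)$. Wherever (9) holds, it gives $\|e_t\|^2\le3Kd\,r_t(\lambda_k^2+E_t)$. If (9) holds throughout the block, the error energy of the block is therefore at most

$$\lambda_k^2\left(e^{\rho_k}-1\right). \tag{15}$$

Such a block can be spoiled only if $\rho_k>1/200$. By (14), this occurs fewer than $M/4$ times in $2000M$ consecutive blocks. Proposition 1 and induction on $t$ now show that (9) always holds.

There is no probe in the last $2p$ rounds of a block. From (15) and $e^\rho-1\le e^{2\rho-1}$,

$$\lambda_{k+1}^2\le\max\left(R/d,\ \lambda_k^2e^{2\rho_k-1}\right).$$

Starting from $\lambda_1^2=R/d=p/\beta^2$ and using (14), we get $\lambda_k^2\le e^Mp/\beta^2$. The output energy of each block is at most $2\lambda_k^2e^{\rho_k}\le2e^{2M}p/\beta^2$. ∎

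*Remarks:* The shrinkage in Theorem 1 is that of the Vovk–Azoury–Warmuth forecaster [16], [17], discussed in [3] and extended to drift in [12]. We shrink towards a hint, as in [18], and the guard supplies the hint. If the coefficients happen to remain bounded, then so do the inputs, by (1).

## III. Adversarial Lower Bounds

### A. Single Time Series

The following proof uses the integration by parts behind the van Trees inequality [19]. Testing against the polar factor of the design matrix avoids any assumption on the spectrum of the outputs.

**Theorem 3 (Unavoidable regret):** If $M=1$ and $\beta\le1$, then $\mathcal R\ge10^{-6}\beta^{2/3}$.

*Proof:* Fix a controller and any finite history that ends with zero coefficients. Let $\tau=\lceil p\beta^{-2/3}\rceil\ge p$ and consider the next $4\tau$ rounds. On their four quarters, let $\psi_t$ stay at zero, rise linearly to one, stay at one, and fall linearly to zero.

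The density $f(w)=\cos^2(\pi w/2)$ on $[-1,1]$ has variance above $1/8$ and Fisher information $\pi^2$. Draw the $w_t$ and the $p$ coordinates of $\sqrt\tau\,\theta$ independently from $f$. Set $\Theta_t=\psi_t\theta^\top$. The speed is at most $\sqrt p\,\tau^{-3/2}\le\varepsilon$.

Let $X$ have rows $\psi_tx_t^\top$, and put $m=y-w=u+X\theta$. The expected total regret over these rounds is $\mu^2=\mathbb E\|m\|^2$. We claim that $\mu\ge\sqrt p/288$, and may assume $\mu^2\le p$.

*Step 1: Upper bound on the nuclear norm.* Let $U$ be the polar factor of $X$, so that $\|U\|_{\rm op}\le1$ and $\operatorname{tr}U^\top X=\|X\|_*$. Let $s$ be the gradient in $\theta$ of the log joint density of $(\theta,y)$. For fixed $y$, the quantities $u,X,U$ are fixed, and the density is $C^1$ and compactly supported in $\theta$. Integration by parts gives $\mathbb E[m^\top Us]=-\mathbb E\|X\|_*$.

The prior score and the scores of the individual rounds are orthogonal, so

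$$\mathbb E\|s\|^2=\pi^2\left(p\tau+\mathbb E\|X\|_F^2\right)\le6\pi^2p\tau .$$

Hence $\mathbb E\|X\|_*\le8\mu\sqrt{p\tau}$.

*Step 2: Lower bound on the nuclear norm.* Let $Z=(w_{t-j})$, with $t$ in the third quarter and $1\le j\le p$. Then $\|X\|_*\ge\|Z\|_*-p\|m\|$. Independence gives

$$\mathbb E\|Z\|_F^2\ge p\tau/8,\qquad\mathbb E\|Z^\top Z\|_F^2\le p\tau^2+p^2\tau\le2p\tau^2 .$$

By Hölder's inequality for the singular values,

$$\mathbb E\|Z\|_*\ge(p\tau/8)^{3/2}(2p\tau^2)^{-1/2}=p\sqrt\tau/32 .$$

The two steps give $p\sqrt\tau/32\le9\mu\sqrt{p\tau}$, which proves the claim.

Fix a realization with total regret at least $p/288^2$, and repeat the construction. The resulting plant has per round regret at least $p/(288^2\cdot4\tau)\ge10^{-6}\beta^{2/3}$. ∎

### B. Multiple Time Series

**Theorem 4 (Speed limit):** For any $M,p\ge1$, if $\varepsilon p\sqrt M\ge13$, then every controller has a plant with $\Theta_1=0$ on which $\limsup_TT^{-1}\sum_{t\le T}\|y_t\|^2=\infty$.

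*Proof:* *Step 1: Hiding the drift.* Let $k=\max(1,\lfloor d/2\rfloor)$, and take any vectors $\sigma_t\in M^{-1/2}[-1,1]^M$. Let $g_{s,0},\dots,g_{s,k-1}$ be the Gram–Schmidt orthonormalization of $x_s,\dots,x_{s+k-1}$, with zero assigned to dependent vectors. Define

$$w_t=\sigma_t,\qquad\Theta_s-\Theta_{s-1}=\frac{\varepsilon}{\sqrt k}\sum_{j=0}^{k-1}\sigma_{s+j}\,g_{s,j}^\top\quad(s\ge2). \tag{16}$$

This satisfies (2). For $s\le t<s+j$ we have $g_{s,j}^\top x_t=0$, so $y_t$ depends only on $\sigma_1,\dots,\sigma_t$. The construction is therefore not circular. Each sequence $\sigma$ determines a fixed plant on which the controller produces exactly these outputs.

Let $q_{t,j}$ be the distance from $x_t$ to the span of $x_{t-1},\dots,x_{t-j}$. For $t>k$,

$$y_t=b_t+\xi_t\sigma_t,\qquad\xi_t=1+\frac{\varepsilon}{\sqrt k}\sum_{j=0}^{k-1}q_{t,j}, \tag{17}$$

where $b_t$ and $\xi_t$ are determined by the past. If $d=1$, choosing $\sigma_t=\pm1$ with the sign of $b_t$ gives $|y_t|\ge1+\varepsilon|y_{t-1}|$, and we are done. Assume $d\ge2$.

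It suffices to show that, for every $\Gamma$, every finite history can be extended so that $\sum_{t\le T}\|y_t\|^2>\Gamma T$ at some later time $T$. Concatenating such extensions gives the plant.

Suppose this fails for some history and some $\Gamma$. Continue the history with independent uniform $\sigma_t$. All indices below are taken sufficiently far beyond that history.

*Step 2: A recursion for Hankel determinants.* List the output coordinates in time order as $Y_{M(t-1)+i}=y_{t,i}$. For $j\le L\le d$, let $D_r(L,j)$ be the Gram determinant of the columns of

$$\left(Y_{r-l-iM}\right)_{0\le l<L,\ 0\le i<j},$$

with $D_r(L,0)=1$. Then $D_r(L,j+1)$ equals $D_{r-M}(L,j)$ times the residual sum of squares from regressing the first column on the other $j$.

Fix $1\le h\le L-j$ and add the latest $h$ rows one at a time. By the recursive least squares identity, the row containing $Y_l$ in its first column increases the residual by $\gamma_l\delta_l^2$. Here $\delta_l$ is the error in predicting $Y_l$ from the preceding fit, and $\gamma_l$ is the old Gram determinant of the regressors divided by the new one. The product of the $\gamma_l$ telescopes. The arithmetic–geometric mean inequality gives

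$$
\begin{aligned}
\log D_r(L,j+1)\ge{}&\log h+\frac1h\sum_{l=r-h+1}^r\log\delta_l^2\\
&+\Big(1-\frac1h\Big)\log D_{r-M}(L,j)+\frac1h\log D_{r-M-h}(L-h,j).
\end{aligned} \tag{18}
$$

If $U$ is uniform on $[-1,1]$, then $\mathbb E\log|b+U|\ge-1$ for every real $b$. So, when $Y_l$ belongs to round $t$, (17) implies

$$\mathbb E\log\delta_l^2\ge\mathbb E\log\xi_t^2-\log M-2 .$$

Since $\xi_t\ge1$, induction on $j$ with $h=1$ shows that all the determinants are almost surely positive, with expected logarithms bounded below. The determinants and $\xi_t$ are also bounded by polynomials in the output energy of a window of fixed length. By our supposition, their logarithms are at most $O(\log t)$, with running averages bounded above.

Let $\Lambda$ be the lower limit of the running averages of $\mathbb E\log\xi_t^2$. Define $F(L,j)$ in the same way from $\mathbb E\log D_r(L,j)$, averaging within each residue class of $r$ modulo $M$ and taking the smallest result. These numbers are finite. With $\Lambda'=\Lambda-\log M-2$, (18) yields

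$$F(L,j+1)\ge\Lambda'+\log h+\Big(1-\frac1h\Big)F(L,j)+\frac1hF(L-h,j). \tag{19}$$

*Step 3: Solving the recursion.* We claim that for $m\ge1$ and $m+j\le d$,

$$F(m+j,j)\ge j\Big(\Lambda'+\log\frac{m^2}{2d}\Big)-\frac{j(j-1)}{2d}. \tag{20}$$

This holds for $j=0$. For the induction step, use (19) with $L=m+j+1$ and $h=1+\lfloor m^2/(2d)\rfloor$. Its last two terms equal $\mathbb EF(m'+j,j)$, where $m'=m+1-h$ with probability $1/h$ and $m'=m+1$ otherwise.

The variable $m'$ has mean $m$ and variance $h-1$, and it is at least $m/2$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we get $\mathbb E\log m'^2\ge\log m^2-1/d$. Together with $h\ge m^2/(2d)$, this proves (20) for $j+1$.

*Step 4: Closing the loop.* By (17),

$$\log\xi_t^2\ge\log(\varepsilon^2k)+\frac1k\sum_{j=0}^{k-1}\log q_{t,j}^2 .$$

Gram–Schmidt gives $D_{M(t-1)}(d,k)=\prod_{j=0}^{k-1}q_{t-k+1+j,\,j}^2$. Each $q_{t,j}^2$ is a ratio of two of the determinants, so $\mathbb E\log q_{t,j}^2=O(\log t)$ and the time shifts do not affect averages. Hence

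$$\Lambda\ge\log(\varepsilon^2k)+F(d,k)/k .$$

Substitute (20) with $m=d-k$ and cancel $\Lambda$:

$$\frac{\varepsilon^2k(d-k)^2}{2dM}\le e^{9/4}.$$

As $1/3\le k/d\le1/2$, we have $k(d-k)^2\ge d^3/8$. Thus $\varepsilon^2Mp^2\le16e^{9/4}<13^2$, a contradiction. ∎

*Remarks:* The obstruction does not need large coefficients. In (16), replace $\Theta_{s-1}$ by $(1-\frac1{2k})\Theta_{s-1}$. This at most doubles the speed and at most halves $\xi_t$, while keeping $\|\Theta_t\|_F\le2k\varepsilon$. So speed $52/(p\sqrt M)$ defeats every controller even when $\|\Theta_t\|_F\le52\sqrt M$.

The known input gain in (1) cannot simply be allowed to drift as well. Take $y_t=\theta y_{t-1}+b_tu_t$ with $b_t\in\{1,1+\varepsilon\}$. For every input, one of the two gains gives $|y_t|\ge\varepsilon|\theta y_{t-1}|/(2+\varepsilon)$. No positive speed is then tolerable for all $\theta$.

## IV. Conclusion

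Feedback can withstand adversarial drift in an autoregression up to a speed of order $1/(p\sqrt M)$, however large or unstable the coefficients become. Bayesian regression with designed probes attains this order. For a single series it also attains the minimax per round regret, of order $(\varepsilon p)^{2/3}$.

The constants in (3) are far apart, and we have not determined the exact critical value. Our probe maximizes a seminorm over a ball, and we make no claim that it can be computed efficiently. Randomized controllers facing an adversary who cannot see their random choices, and seasonal regressors with gaps between the lags, are left for future work.

## References

[1] K. J. Åström and B. Wittenmark, "On self tuning regulators," *Automatica*, vol. 9, 1973.

[2] G. C. Goodwin and K. S. Sin, *Adaptive Filtering Prediction and Control*. Prentice-Hall, 1984.

[3] M. Jin and C. J. Spanos, "BRIEF: Bayesian regression of infinite expert forecasters for single and multiple time series prediction," in *IEEE Conference on Decision and Control*, 2015.

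[4] G. Kreisselmeier, "Adaptive control of a class of slowly time-varying plants," *Systems & Control Letters*, vol. 8, 1986.

[5] R. H. Middleton and G. C. Goodwin, "Adaptive control of time-varying linear systems," *IEEE Trans. Automatic Control*, vol. 33, 1988.

[6] J. Yu, V. Gupta, and A. Wierman, "Online adversarial stabilization of unknown linear time-varying systems," arXiv:2304.02878, 2023.

[7] M. Bartos, J. Köhler, F. Dörfler, and M. N. Zeilinger, "Stability of certainty-equivalent adaptive LQR for linear systems with unknown time-varying parameters," arXiv:2511.08236, 2025.

[8] S. P. Meyn and P. E. Caines, "A new approach to stochastic adaptive control," *IEEE Trans. Automatic Control*, vol. 32, 1987.

[9] S. P. Meyn and L. Guo, "Stability, convergence, and performance of an adaptive control algorithm applied to a randomly varying system," in *IEEE Conference on Decision and Control*, 1989.

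[10] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Automatic Control*, vol. 45, 2000.

[11] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[12] E. Moroshko and K. Crammer, "A last-step regression algorithm for non-stationary online learning," in *AISTATS*, 2013.

[13] Y. Li et al., "Dimension-optimal dynamic regret in exp-concave online learning," arXiv:2610.20187, 2026.

[14] B. Hassibi, A. H. Sayed, and T. Kailath, *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.

[15] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[16] V. Vovk, "Competitive on-line statistics," *International Statistical Review*, vol. 69, 2001.

[17] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, vol. 43, 2001.

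[18] A. Jacobsen and A. Cutkosky, "Online linear regression in dynamic environments via discounting," in *ICML*, 2024.

[19] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
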